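# Incremental Subgradient Method with Fixed Point Constraints: Last-Iterate Guarantees for a Feedback Step Size and Counterexamples for Prescribed Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Iiduka's incremental subgradient method for minimizing a sum of nonsmooth convex functions over the common fixed points of nonexpansive mappings in a real Hilbert space. We assume bounded constraint sets and bounded subgradients, but no error bound, compactness, or strong convexity. For diminishing, nonsummable step sizes, it was known that some weak cluster point of the iterates is a solution. We first show that all weak cluster points are solutions once a set of indices of weighted density zero is removed. Next, we give a feedback rule that chooses between two diminishing step sizes by comparing a sum of function values with a level. Under this rule no index has to be removed, and the objective excess and fixed point residual of the $n$th iterate are at most $O(n^{-1/12})$. Finally, we show that no diminishing, nonsummable step-size sequence fixed in advance makes all weak cluster points optimal. For each such sequence, there is an infinite-dimensional problem with one firmly nonexpansive mapping and a unique solution on which some run of the method has a nonoptimal weak cluster point.

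**Keywords:** fixed point; incremental subgradient method; last iterate; nonexpansive mapping; nonsmooth convex optimization; step-size rule

**AMS Subject Classification:** 47H09; 65K05; 90C25

## 1. Introduction

Many convex constraints that are hard to project onto can be written as fixed point sets of mappings that are easy to evaluate. This paper considers a network of users $i\in\mathcal I:=\{1,\dots,I\}$, each of whom holds a convex function $f^{(i)}$ and a nonexpansive mapping $T^{(i)}$ on a real Hilbert space $H$. Their problem is to

$$\text{minimize } f(x):=\sum_{i\in\mathcal I}f^{(i)}(x)\ \text{ subject to }\ x\in X:=\bigcap_{i\in\mathcal I}\operatorname{Fix}(T^{(i)}).\tag{1}$$

Iiduka [9] proposed an incremental subgradient method for (1) with firmly nonexpansive mappings. His main result [9, Theorem 3.2] is that, if the step sizes satisfy $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$, then *some subsequence* of the iterates converges weakly to a solution. As he points out, this does not let the users identify a solution when there are several cluster points. His result for the whole sequence assumes strong convexity. An analysis for quasi-nonexpansive mappings is given in [10].

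Stronger conclusions are known in other settings. In finite dimension, compactness shows that related methods drive the distance to the solution set to zero [8, 14]. In Hilbert space, all weak cluster points are solutions for a Halpern-type method [11], which needs an anchor term and the proximity operators of the $f^{(i)}$. The last-iterate bounds for subgradient and incremental methods in [12, 17] use the exact projection onto the whole constraint set.

The closest recent work concerns diagonal methods for bilevel problems [3, 4]. In particular, Boţ, Chenchene and Hulett [4] minimize a convex function over the solutions of a monotone inclusion. Without geometric assumptions, their objective bounds and their result on weak cluster points concern the better of the current iterate and an average. Their corresponding results for the iterates themselves assume a condition of Attouch–Czarnecki type [1].

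We keep the iteration of [9] and ask what can be achieved by the choice of step sizes alone. Under the boundedness conditions of Assumption 2.1, the paper makes three contributions.

The first is a stronger conclusion for the step sizes of [9]. The whole sequence is asymptotically feasible, and it is asymptotically optimal outside a set of indices of weighted density zero (Theorem 3.1).

The second, our main result, is a feedback rule whose step sizes still satisfy the conditions of [9] and for which, with $f^\star$ the optimal value,

$$f(x_n)-f^\star\le Cn^{-1/12},\qquad \|x_n-T^{(i)}(x_n)\|\le Cn^{-1/12}\qquad(n\ge1,\ i\in\mathcal I).$$

Every weak cluster point is then a solution (Theorem 3.2). The rule uses function values and repeats $O(\sqrt n)$ of the first $n$ cycles. It needs neither $f^\star$ nor any problem constant.

The third is that feedback is necessary. For *every* prescribed sequence allowed in [9], some run on some infinite-dimensional problem has a nonoptimal weak cluster point (Theorem 4.1).

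Section 2 contains the preliminaries. Section 3 analyzes the method for diminishing step sizes (subsection 3.1) and for the feedback rule (subsection 3.2). Section 4 constructs the counterexamples, and Section 5 concludes.

## 2. Preliminaries

### 2.1 Nonexpansivity and propositions

A mapping $T\colon H\to H$ is *nonexpansive* if it is $1$-Lipschitz, and *firmly nonexpansive* if $2T-\mathrm{Id}$ is nonexpansive. We write $P_D$ for the metric projection onto a nonempty, closed convex set $D$, $\partial f$ for the subdifferential of $f$, and $a_+:=\max\{a,0\}$.

**Proposition 2.1** [2].

(i) *$P_D$ is firmly nonexpansive. In particular, $\|P_D(x)-z\|^2\le\|x-z\|^2-\|x-P_D(x)\|^2$ for $z\in D$.*

(ii) *If $T$ is nonexpansive, then $\operatorname{Fix}(T)$ is closed and convex. If also $x_n\rightharpoonup x$ and $x_n-T(x_n)\to0$, then $x\in\operatorname{Fix}(T)$.*

(iii) *A continuous, convex function is weakly lower semicontinuous.*

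(iv) *If $h$ is convex with an $L$-Lipschitz gradient and $0\le\lambda\le2/L$, then $\mathrm{Id}-\lambda\nabla h$ is nonexpansive.*

**Proposition 2.2** (Kirszbraun–Valentine [16]). *A $1$-Lipschitz mapping from a subset of a Hilbert space into a Hilbert space has a $1$-Lipschitz extension to the whole space.*

### 2.2 Assumptions, notation, and main problem

**Assumption 2.1.** *For each $i\in\mathcal I$:*

(A1) *$X^{(i)}\subset H$ is a nonempty, bounded, closed convex set, with projection $P^{(i)}$;*

(A2) *$T^{(i)}\colon H\to H$ is nonexpansive, $\operatorname{Fix}(T^{(i)})\subset X^{(i)}$, and $X\neq\emptyset$;*

(A3) *$f^{(i)}\colon H\to\mathbb R$ is continuous and convex;*

(A4) *the subgradients of $f^{(i)}$ have norm at most $G$ on a closed ball $\mathbb B$ of diameter $R$ that contains the initial point and $X^{(1)},\dots,X^{(I)}$.*

Condition (A2) is weaker than the firm nonexpansivity assumed in [9]. Condition (A4) is automatic in finite dimension. The proofs in [9] also use bounded subgradients, which are inferred there from local boundedness of the subdifferential. We state the bound as an assumption because, in infinite dimension, a continuous convex function can be unbounded on a ball.

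We put $f^\star:=\min_Xf$, $X^\star:=\{x\in X: f(x)=f^\star\}$, and

$$\rho(x):=\sum_{i\in\mathcal I}\left(\|x-T^{(i)}(x)\|+\|x-P^{(i)}(x)\|\right).$$

The residual $\rho$ is $4I$-Lipschitz and vanishes exactly on $X$. Each $f^{(i)}$ is $G$-Lipschitz on $\mathbb B$. By weak compactness and Proposition 2.1, $X^\star\ne\emptyset$. We fix $x^\star\in X^\star$.

**Problem 2.1.** *Under Assumption 2.1, find a point of $X^\star$.*

## 3. Incremental Subgradient Method

The following is [9, Algorithm 3.1], indexed from $n=1$.

**Algorithm 3.1.**

*Step 0.* Choose $\alpha\in(0,1)$ and $x_1\in H$. Put $\beta:=1-\alpha$ and $n:=1$.

*Step 1.* Given $\lambda_n>0$, put $x_n^{(0)}:=x_n$. For $i=1,\dots,I$, user $i$ computes

$$g_n^{(i)}\in\partial f^{(i)}(x_n^{(i-1)}),\quad y_n^{(i)}:=T^{(i)}(x_n^{(i-1)}-\lambda_ng_n^{(i)}),\quad x_n^{(i)}:=P^{(i)}(\alpha x_n^{(i-1)}+\beta y_n^{(i)}).$$

*Step 2.* Put $x_{n+1}:=x_n^{(I)}$, increase $n$ by one, and return to Step 1.

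We call Step 1 a *cycle*, and $F_n:=\sum_if^{(i)}(x_n^{(i-1)})$ its *value*. Note that $|F_n-f^\star|\le IGR$. In this section, $C$ and $c$ denote positive constants that depend only on $I,\alpha,G,R$ and may change from line to line.

**Lemma 3.1.** *Under Assumption 2.1, the following hold for all $m,n\ge1$ and $i\in\mathcal I$:*

(i) $\|x_n^{(i)}-x_n\|\le\rho(x_n)+IG\lambda_n$ *and* $|F_n-f(x_n)|\le C(\rho(x_n)+\lambda_n)$;

(ii) $\|x_{n+1}-x^\star\|^2\le\|x_n-x^\star\|^2-2\beta\lambda_n(F_n-f^\star)-c\rho(x_n)^2+C\lambda_n^2$;

(iii) $\|x_{m+1}-x_{n+1}\|^2\le\|x_m-x_n\|^2-2\beta(\lambda_m-\lambda_n)(F_m-F_n)+C(\lambda_m^2+\lambda_n^2)$.

*Proof.* Put $S_i(x,v):=P^{(i)}(\alpha x+\beta T^{(i)}(x-v))$. Nonexpansivity and the convexity of $\|\cdot\|^2$ give

$$\|S_i(x,v)-S_i(x',v')\|\le\|x-x'\|+\|v-v'\|,\tag{2}$$

$$\|S_i(x,v)-S_i(x',v')\|^2\le\|x-x'\|^2-2\beta\langle v-v',x-x'\rangle+\|v-v'\|^2.\tag{3}$$

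(i) We have $\|S_i(x_n,0)-x_n\|\le\|x_n-T^{(i)}(x_n)\|+\|x_n-P^{(i)}(x_n)\|$. The first bound follows from (2) by induction on $i$. The second follows from the Lipschitz continuity of the $f^{(i)}$.

(ii) Put $w_n^{(i)}:=\alpha x_n^{(i-1)}+\beta y_n^{(i)}$ and

$$b_n^2:=\sum_{i\in\mathcal I}\left(\|x_n^{(i-1)}-y_n^{(i)}\|^2+\|w_n^{(i)}-x_n^{(i)}\|^2\right).$$

By Proposition 2.1(i),

$$\|x_n^{(i)}-x^\star\|^2\le\alpha\|x_n^{(i-1)}-x^\star\|^2+\beta\|y_n^{(i)}-x^\star\|^2-\alpha\beta\|x_n^{(i-1)}-y_n^{(i)}\|^2-\|w_n^{(i)}-x_n^{(i)}\|^2.$$

By (A2) and the subgradient inequality,

$$\|y_n^{(i)}-x^\star\|^2\le\|x_n^{(i-1)}-x^\star\|^2-2\lambda_n\left(f^{(i)}(x_n^{(i-1)})-f^{(i)}(x^\star)\right)+G^2\lambda_n^2.$$

Summing over $i$ proves (ii) with $\alpha\beta b_n^2$ in place of $c\rho(x_n)^2$. The triangle inequality gives $\|x_n-P^{(i)}(x_n)\|\le\|x_n-x_n^{(i)}\|\le Cb_n$ and

$$\|x_n-T^{(i)}(x_n)\|\le2\|x_n-x_n^{(i-1)}\|+\|x_n^{(i-1)}-y_n^{(i)}\|+G\lambda_n.$$

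Hence $\rho(x_n)\le C(b_n+\lambda_n)$, and (ii) follows.

(iii) The subgradient inequalities at $x_m^{(i-1)}$ and $x_n^{(i-1)}$ give

$$\left\langle\lambda_mg_m^{(i)}-\lambda_ng_n^{(i)},x_m^{(i-1)}-x_n^{(i-1)}\right\rangle\ge(\lambda_m-\lambda_n)\left(f^{(i)}(x_m^{(i-1)})-f^{(i)}(x_n^{(i-1)})\right).$$

Insert this in (3) and sum over $i$. ∎

### 3.1 Diminishing step-size rule

**Assumption 3.1.** *$\lambda_n\to0$ and $\sum_n\lambda_n=\infty$.*

**Theorem 3.1.** *Under Assumptions 2.1 and 3.1, Algorithm 3.1 has the following properties.*

(i) *$\rho(x_n)\to0$ and $x_n^{(i)}-x_n\to0$ $(i\in\mathcal I)$. Every weak cluster point of $(x_n)$ lies in $X$, and $\liminf_nf(x_n)\ge f^\star$.*

(ii) *There is a set $E$ of indices with*
$$\sum_{n\le N,\ n\in E}\lambda_n=o\Big(\sum_{n\le N}\lambda_n\Big)$$
*such that $f(x_n)\to f^\star$ along $n\notin E$, and every weak cluster point of $(x_n^{(i)})_{n\notin E}$ lies in $X^\star$.*

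The complement of $E$ is infinite and the iterates are bounded, so (ii) contains the conclusion of [9, Theorem 3.2]. Section 4 shows that $E$ cannot in general be taken finite.

*Proof.* (i) Put $a_n:=\|x_{n+1}-x_n\|$. Lemma 3.1(iii) gives $a_{n+1}^2\le a_n^2+o(1)$. Together with Lemma 3.1(i) and (ii), this shows that, for fixed $K$ and $N\to\infty$,

$$Ka_N^2\le\sum_{n=N-K}^{N-1}a_n^2+o(1)\le C+o(1).$$

Since $K$ is arbitrary, $a_n\to0$. Hence $\|x_n-x^\star\|^2-\|x_{n+1}-x^\star\|^2\to0$, and Lemma 3.1(ii) gives $\rho(x_n)\to0$. The other claims follow from Lemma 3.1(i) and Proposition 2.1(ii), (iii).

(ii) Part (i) and Lemma 3.1(i) imply $|f(x_n)-f^\star|\le F_n-f^\star+o(1)$. Summing Lemma 3.1(ii) therefore shows that

$$\eta_N:=\frac1N+\sup_{N'\ge N}\frac{\sum_{n\le N'}\lambda_n|f(x_n)-f^\star|}{\sum_{n\le N'}\lambda_n}$$

decreases to zero. As in the Koopman–von Neumann lemma, put $E:=\{n:|f(x_n)-f^\star|>\sqrt{\eta_n}\}$. Then $\sum_{n\le N,\,n\in E}\lambda_n\le\sqrt{\eta_N}\sum_{n\le N}\lambda_n$, and $f(x_n)\to f^\star$ outside $E$. Part (i) and weak lower semicontinuity finish the proof. ∎

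### 3.2 Feedback step-size rule

**Assumption 3.2.** *At iteration $n$, the users first run a trial cycle from $x_n$ with step size $1/n$. Let $\hat F_n$ be its value. With $\tau_1:=\hat F_1$, put*

$$\chi_n:=\begin{cases}1&(\hat F_n>\tau_n),\\0&(\hat F_n\le\tau_n),\end{cases}\qquad\lambda_n:=\frac1n+\frac{\chi_n}{n^{1/3}},\qquad\tau_{n+1}:=\tau_n-\frac1n+\frac{\chi_n}{n^{1/2}}.$$

*If $\chi_n=0$, the trial cycle is accepted as Step 1. Otherwise, the cycle is repeated from $x_n$ with step size $\lambda_n$.*

The rule runs on the same ring as the method in [9]. Each user adds one function value to a running sum. User 1 stores $x_n$ and the level $\tau_n$, and sends one bit to announce a repetition. Since $1/n\le\lambda_n\le2n^{-1/3}$, Assumption 3.1 holds on every run.

**Theorem 3.2.** *Suppose that Assumptions 2.1 and 3.2 hold. There is a constant $C$, depending only on $I,\alpha,G,R$, such that, for every choice of subgradients,*

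$$f(x_n^{(i)})-f^\star\le Cn^{-1/12},\qquad\rho(x_n^{(i)})\le Cn^{-1/12}\qquad(n\ge1,\ 0\le i\le I),\tag{4}$$

*and at most $C\sqrt n$ of the first $n$ cycles are repeated. Moreover, $f(x_n^{(i)})\to f^\star$, and every weak cluster point of $(x_n^{(i)})_{n\ge1}$ lies in $X^\star$.*

Unlike [9, Theorem 3.2], this theorem concerns every iterate and gives a rate. Unlike the last-iterate objective bounds in [3, 4], it assumes nothing about the geometry of the constraints. Its rate is slower than those obtained there for averages or under geometric conditions.

Steering subgradient steps by a target level is an old idea; see Goffin and Kiwiel [6] and Nedić and Bertsekas [13]. The update of $\tau_n$ is a quantile-tracking recursion, that is, a subgradient step for a function of the type used by Rockafellar and Uryasev [15]. The point of the proof is that the pair $(x_n,\tau_n)$ evolves almost nonexpansively in a weighted norm, although $\lambda_n$ jumps by unbounded factors.

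*Proof.* By (2), $|\hat F_n-F_n|\le C\lambda_n$. Hence Lemma 3.1 remains true with $\hat F$ in place of $F$, and we use it in that form. The quantities in (4) are bounded by a constant, so it suffices to consider indices $N$ above a threshold depending only on $I,\alpha,G,R$.

*Step 1: repetitions are rare.* If $\chi_n=1$, then $\tau_n\le\tau_{n+1}\le\hat F_n+1$. If $\chi_n=0$, then $\hat F_n-1\le\tau_{n+1}\le\tau_n$. By induction, $|\tau_n-f^\star|\le M:=IGR+1$. Moreover,

$$\sum_{n=m}^{N-1}\frac{\chi_n}{\sqrt n}=\tau_N-\tau_m+\sum_{n=m}^{N-1}\frac1n\qquad(m\le N).\tag{5}$$

Put $J:=\{n:N/4\le n\le N\}$. Then

$$\sum_{n\in J}\chi_n\le CN^{1/2},\qquad\sum_{n\in J}\lambda_n\le CN^{1/6},\qquad\sum_{n\in J}\|x_{n+1}-x_n\|^2\le CN^{1/6}.\tag{6}$$

The first bound follows from (5), the second from the first, and the third from the second and Lemma 3.1(i), (ii). Summing the first bound over geometrically shrinking intervals gives $\sum_{n\le N}\chi_n\le C\sqrt N$.

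*Step 2: the level is not much above $f^\star$.* We claim that

$$\tau_N\le f^\star+CN^{-1/12}.\tag{7}$$

Put $\theta:=(\tau_N-f^\star)/2$ and $\vartheta:=e^{-4M}$. We may assume $\theta\ge N^{-1/12}$. Let $m$ be the least integer in $[\vartheta N,N]$ such that $\tau_n>f^\star+\theta$ for all $m\le n\le N$.

If $m=\lceil\vartheta N\rceil$, the right side of (5) is at least $-2M+\log(N/m)\ge M\ge\theta$. Otherwise $\tau_{m-1}\le f^\star+\theta$, so $\tau_m\le f^\star+\theta+(\vartheta N)^{-1/2}$. The right side of (5) is then at least $\theta-(\vartheta N)^{-1/2}\ge\theta/2$. In both cases,

$$\Lambda:=\sum_{n=m}^{N-1}\chi_n\lambda_n\ge(\vartheta N)^{1/6}\,\frac\theta2.$$

Now sum Lemma 3.1(ii) over $m\le n<N$. The indices with $\chi_n=0$ contribute at most $C\sum_{n=m}^{N-1}1/n\le C$. At the other indices, $\hat F_n>\tau_n>f^\star+\theta$ and $\lambda_n\le CN^{-1/3}$. Thus

$$(2\beta\theta-CN^{-1/3})\Lambda\le C.$$

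For large $N$, the bracket is at least $\beta\theta$. Hence $\theta^2\le CN^{-1/6}$, which proves (7).

*Step 3: the iterates move slowly.* Put $K:=\lceil N^{1/3}\rceil$. We claim that

$$\|x_N-x_{N-k}\|\le CN^{-1/12}\qquad(1\le k\le K).\tag{8}$$

Fix $k$. For $N/4\le n\le N-k$, define

$$\sigma_n:=\chi_{n+k}-\chi_n,\qquad\Delta_n:=\tau_{n+k}-\tau_n,\qquad\varepsilon_n:=N^{-3/2}+(\chi_n+\chi_{n+k})N^{-2/3}.$$

By (6), $\sum_n\varepsilon_n\le CN^{-1/6}$. Since $\chi_n$ is a nondecreasing function of $\hat F_n-\tau_n$,

$$\sigma_n(\hat F_{n+k}-\hat F_n)\ge\sigma_n\Delta_n.\tag{9}$$

For $p\in\{1/3,1/2,1\}$ we have $|(n+k)^{-p}-n^{-p}|\le CN^{-p-2/3}$. Consequently, for $n<N-k$, each of the four quantities

$$|\lambda_{n+k}-\lambda_n-\sigma_nn^{-1/3}|,\qquad\lambda_n^2+\lambda_{n+k}^2,$$

$$n^{1/6}|\Delta_{n+1}-\Delta_n-\sigma_nn^{-1/2}|,\qquad n^{1/6}(\Delta_{n+1}-\Delta_n)^2$$

is at most $C\varepsilon_n$. Both $|\hat F_{n+k}-\hat F_n|$ and $|\Delta_n|$ are at most $2M$. Lemma 3.1(iii) and (9) therefore give

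$$\|x_{n+k+1}-x_{n+1}\|^2\le\|x_{n+k}-x_n\|^2-2\beta n^{-1/3}\sigma_n\Delta_n+C\varepsilon_n,$$

while expanding the square gives

$$n^{1/6}\Delta_{n+1}^2\le n^{1/6}\Delta_n^2+2n^{-1/3}\sigma_n\Delta_n+C\varepsilon_n.$$

The cross terms cancel in $W_n:=\|x_{n+k}-x_n\|^2+\beta n^{1/6}\Delta_n^2$, so that

$$W_{n+1}\le(1+1/n)^{1/6}(W_n+C\varepsilon_n).$$

The product of the factors $(1+1/n)^{1/6}$ over our range is at most $4^{1/6}$. Hence

$$W_{N-k}\le C(W_n+N^{-1/6})\qquad(N/4\le n\le N-k).\tag{10}$$

This range contains at least $N/2$ indices. By the Cauchy–Schwarz inequality and (6),

$$\sum_nW_n\le k^2\sum_{j\in J}\left(\|x_{j+1}-x_j\|^2+N^{1/6}(\tau_{j+1}-\tau_j)^2\right)\le Ck^2N^{1/6}\le CN^{5/6}.$$

Averaging (10) over $n$ gives $W_{N-k}\le CN^{-1/6}$, which proves (8).

*Step 4: conclusion.* Put $J':=\{N-K,\dots,N-1\}$. Then $\sum_{J'}\lambda_n\le C$ and $\sum_{J'}\lambda_n^2\le CN^{-1/3}$. Summing Lemma 3.1(ii) and using (8), we get

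$$\sum_{n\in J'}\left(2\beta\lambda_n(\hat F_n-f^\star)+c\rho(x_n)^2\right)\le2R\|x_N-x_{N-K}\|+CN^{-1/3}\le CN^{-1/12}.\tag{11}$$

In particular, $\sum_{J'}\rho(x_n)^2\le C$, so $\rho(x_n)\le CN^{-1/6}$ for some $n\in J'$. By (8) and the Lipschitz continuity of $\rho$,

$$\rho(x_n)\le CN^{-1/12}\qquad(N-K\le n\le N).\tag{12}$$

Next, some $n\in J'$ satisfies $\hat F_n\le f^\star+CN^{-1/12}$. Indeed, if $\chi_n=0$ for some $n\in J'$, this follows from $\hat F_n\le\tau_n$ and (7). Otherwise $\sum_{J'}\lambda_n\ge1$, and it follows from (11). For this $n$, Lemma 3.1(i), (8), and (12) give

$$f(x_N)\le\hat F_n+C\left(\rho(x_n)+\lambda_n+\|x_N-x_n\|\right)\le f^\star+CN^{-1/12}.$$

This proves (4) for $i=0$, and Lemma 3.1(i) extends it to every $i$. The remaining assertions follow from (4), Theorem 3.1(i), and weak lower semicontinuity. ∎

**Corollary 3.1.** *Suppose that Assumptions 2.1 and 3.2 hold and that the solution is unique, as is the case when one $f^{(i)}$ is strictly convex. Then each sequence $(x_n^{(i)})_{n\ge1}$ converges weakly to the solution.*

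*Proof.* The sequence is bounded and, by Theorem 3.2, has only one weak cluster point. ∎

## 4. Counterexamples for Prescribed Step Sizes

We now show that the convergence assertions of Theorem 3.2 and Corollary 3.1 fail for step sizes fixed in advance.

**Theorem 4.1.** *Let $\alpha\in(0,1)$, and let $(\lambda_n)$ be any positive sequence satisfying Assumption 3.1. There is a problem satisfying Assumption 2.1, in a separable infinite-dimensional space, with $I=1$, a firmly nonexpansive $T^{(1)}$, and a unique solution, that has the following property. For a suitable initial point and choice of subgradients, $\limsup_nf(x_n)>f^\star$ and $(x_n)$ has a weak cluster point outside $X^\star$.*

By Theorem 3.1, this run also has an optimal weak cluster point, so it does not converge weakly. Theorem 4.1 covers square-summable and nonmonotone step sizes alike.

The iteration depends only on the products $\lambda_ng_n^{(1)}$. After rescaling the objective, we may therefore assume $\lambda_n\le1/2$ for all $n$. Put $\gamma:=\beta/40$.

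The following lemma shows that an exact nonsmooth run can imitate a smooth run with arbitrary errors of size $\gamma\lambda_n^2$. It combines two known devices: a subgradient in a new coordinate at each step, as in the lower bounds of [7, 17], and the extension of a mapping from a prescribed orbit, as in Genel and Lindenstrauss [5].

**Lemma 4.1.** *Let $Z$ be a Hilbert space, let $V\colon Z\to Z$ be firmly nonexpansive with $V(0)=0$, and let $h\colon Z\to\mathbb R$ be convex with a Lipschitz gradient. Put*

$$\Phi_n(z):=\alpha z+\beta V(z-\lambda_n\nabla h(z)).\tag{13}$$

*Suppose that $z_{n+1}=\Phi_n(z_n)+d_n$ with $\|d_n\|\le\gamma\lambda_n^2$, and that $z_n$ and $z_n':=z_n-\lambda_n\nabla h(z_n)$ have norm at most $1$. On $H:=\ell^2\oplus Z$, let $f(\xi,z):=\sup_m\langle\xi,e_m\rangle+h(z)$, where $(e_m)$ is the standard basis, and let $X^{(1)}$ be the closed ball of radius $2$ about $0$.*

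*Then there are a firmly nonexpansive $T$ with $0\in\operatorname{Fix}(T)\subset X^{(1)}\cap(\{0\}\times Z)$ and a run of Algorithm 3.1 for $(f,T,X^{(1)})$ of the form $x_n=(\xi_n,z_n)$.*

*Proof.* Define $\xi_1:=0$, $\xi_n':=\xi_n-\lambda_ne_n$, and $\xi_{n+1}:=\alpha\xi_n+(\beta/2)\xi_n'$. By induction, $\|\xi_n\|\le1/2$, and the $m$th coordinate of $\xi_n$ is zero for $m\ge n$ and lies in $[-\lambda_m/2,0]$ for $m<n$. Hence $(e_n,\nabla h(z_n))\in\partial f(x_n)$. Looking at coordinates $m$ and $n$, we also find

$$\|\xi_n'\|\ge\lambda_n,\qquad\|\xi_n'-\xi_m'\|^2\ge(\lambda_n^2+\lambda_m^2)/4\quad(m\ne n).$$

Put $u_n:=(\xi_n',z_n')$, $Q(0):=0$, and $Q(u_n):=(2V-\mathrm{Id})(z_n')+2d_n/\beta$. For $m\ne n$, let $\eta:=(\lambda_n^2+\lambda_m^2)/20\le1$. Since $\|z_n'-z_m'\|\le2$,

$$\|Q(u_n)-Q(u_m)\|^2\le(\|z_n'-z_m'\|+\eta)^2\le\|z_n'-z_m'\|^2+5\eta\le\|u_n-u_m\|^2.$$

In the same way, $\|Q(u_n)\|\le\|u_n\|\le2$. Extend $Q$ to $H$ by Proposition 2.2, and compose the extension with the projection onto the ball of radius $2$ in $Z$. This leaves the values $Q(u_n)$ unchanged.

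The mapping $T(x):=\frac12(x+(0,Q(x)))$ is firmly nonexpansive, and its fixed point set is as stated. Finally, $T(u_n)=(\xi_n'/2,\,V(z_n')+d_n/\beta)$, so $\alpha x_n+\beta T(u_n)=x_{n+1}\in X^{(1)}$. ∎

*Proof of Theorem 4.1.* The construction has infinitely many stages. In each stage, a weak linear term of the objective builds up a bump in a new function space. The mapping then translates the bump until it meets a cone constraint, which pushes up a coordinate $t$ shared by all stages. The objective penalizes $t$.

*Step 1: the data.* Fix a nonnegative $\varphi\in C^2(\mathbb R)$ supported in $[0,1]$ with $L^2$ norm $1$, and put $\varphi_a:=\varphi(\cdot-a)$. Taylor's formula gives

$$\|(1-\tfrac\beta2)\varphi_a+\tfrac\beta2\varphi_{a+\omega}-\varphi_{a+\beta\omega/2}\|\le\|\varphi''\|\omega^2.\tag{14}$$

Choose $r\in(0,1/10]$ with $4r\|\varphi''\|\le\beta^2\gamma$. Put $\kappa:=\beta r/100$ and $\delta_k:=2^{-k}\kappa^2/100$ for $k\ge1$. We will choose times $1=m_1<m_2<\cdots$ and numbers $\mu_k,\omega_k>0$ and $A_k\ge1+\omega_k$. Given these, put $\epsilon_k:=\delta_k/m_k$, $\nu_k:=\delta_k/m_{k+1}$, and

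$$Y:=\bigoplus_{k\ge1}L^2(0,A_k+1),\qquad Z:=\ell^2\oplus Y\oplus\mathbb R.$$

Write the points of $Z$ as $(s,y,t)$. On the $k$th summand of $Y$, let $U$ translate to the right by $\omega_k$, filling with zeros and discarding what leaves the interval. Let $\Pi$ multiply that summand by the indicator of $(A_k,A_k+1)$.

Put $\mathcal K:=\{(y,t):\|\Pi y\|\le t\}$. The projection $P_{\mathcal K}$ changes $y$ only by multiplying $\Pi y$ by a factor in $[0,1]$. For $t\ge0$, it shortens $\Pi y$ and raises $t$ by the same amount, $\frac12(\|\Pi y\|-t)_+$. Define

$$V(s,y,t):=\left(\big(P_{[0,r]}(s_k-\mu_k)\big)_k,\ \tfrac12\big[(y,t)+P_{\mathcal K}(Uy,t)\big]\right),$$

$$h(s,y,t):=\frac{t^2}2+\sum_k\left[\frac12(s_k-\langle y_k,\varphi\rangle)_+^2-\epsilon_ks_k+\frac{\nu_k}2(s_k^2+\|y_k\|^2)\right].$$

The mapping $V$ is firmly nonexpansive and $V(0)=0$. The function $h$ is strictly convex and has a $3$-Lipschitz gradient. Hence each $\Phi_n$ in (13) is nonexpansive.

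Let $Z_k$ be the subspace on which only $s_k,y_k,t$ may be nonzero. Let $\Phi_n^k$ be defined like $\Phi_n$, but with all $\nu_j$, and all $\epsilon_j$ with $j\ne k$, replaced by zero. It maps $Z_k$ nonexpansively into itself, and on $Z_k$ it involves only the parameters $\epsilon_k,\mu_k,\omega_k,A_k$.

Given $m_k$, Steps 2–4 choose $\mu_k,\omega_k,A_k,m_{k+1}$ and points $w_n,d_n\in Z_k$ $(m_k\le n<m_{k+1})$, with $w_{m_k}=w_{m_{k+1}}=0$, such that:

(a) $\|w_n\|\le2r$ and $\|d_n\|\le\gamma\lambda_n^2$;

(b) $\sum_{n=m_k}^{m_{k+1}-1}\|w_{n+1}-\Phi_n^k(w_n)-d_n\|\le3\delta_k$;

(c) the last coordinate of some $w_n$ in this range exceeds $\kappa$;

(d) $\lambda_n\epsilon_k\le\mu_k$ for all $n\ge m_{k+1}$.

In these steps we drop $k$ from $\epsilon_k,\mu_k,\omega_k,A_k$, and subscripts on $s,y,t$ denote time. Unless stated otherwise, $d_n=0$.

*Step 2: building the bump.* Starting from $s_{m_k}=q_{m_k}=0$, consider the scalar recursion

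$$s_{n+1}=\alpha s_n+\beta P_{[0,r]}\big(s_n+\lambda_n\epsilon-\lambda_n(s_n-q_n)_+-\mu\big),\qquad q_{n+1}=q_n+\beta\lambda_n(s_n-q_n)_+.$$

Both sequences stay in $[0,r]$, and $(q_n)$ is nondecreasing. If $\mu=0$, then

$$s_{n+1}+q_{n+1}\ge s_n+q_n+\beta\min\{r-s_n,\lambda_n\epsilon\}.$$

In that case both sequences converge, and the series $\sum_n\min\{r-s_n,\lambda_n\epsilon\}$ and $\sum_n\lambda_n(s_n-q_n)_+$ are finite. Since $\sum_n\lambda_n=\infty$, it follows that $s_n\to r$ and $q_n\to r$.

By continuity in $\mu$ at a fixed time, we can choose $\mu>0$ such that $q_n\ge r/2$ at some time, and hence at all later times. For large $n$ we have $\lambda_n\epsilon\le\mu/2$, so $s_{n+1}\le\alpha s_n+\beta(s_n-\mu/2)_+$. Thus $s_n\to0$.

Choose $n_1>m_k$ such that $q:=q_{n_1}\ge r/2$, $s_{n_1}\le\delta_k$, and $\lambda_n\epsilon\le\mu$ for all $n\ge n_1$. This ensures (d). Put

$$w_n:=(s_n,q_n\varphi,0)\quad(m_k\le n<n_1),\qquad w_{n_1}:=(0,q\varphi,0).$$

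Since $\Pi U\varphi=0$ and $\|U\varphi-\varphi\|\le\omega\|\varphi'\|$, these indices contribute at most $\delta_k+(n_1-m_k)\omega\|\varphi'\|$ to the sum in (b).

*Step 3: transporting the bump.* Split the indices $n\ge n_1$ into consecutive blocks, on each of which the step sizes sum to a number in $[1,3/2]$. The block lengths tend to infinity. We can therefore choose a block $\{N,\dots,N+L-1\}$ that is at least as long as all earlier blocks, and so long that, with $\omega:=2/(\beta L)$,

$$(n_1-m_k)\omega\|\varphi'\|\le\delta_k,\qquad3/L\le r/5.$$

Put $A:=(N-n_1)/L+1+\omega$. For $n_1\le n\le N+L$, define $\hat y_n:=q\varphi_{(n-n_1)/L}$ and $\hat w_n:=(0,\hat y_n,0)$. Then $\langle\hat y_n,\varphi\rangle\ge0$, $\Pi U\hat y_n=0$ for $n\le N$, and $\|\Pi U\hat y_{N+L}\|=q$. By (14) and the choice of $r$,

$$\|(1-\tfrac\beta2)\hat y_n+\tfrac\beta2U\hat y_n-\hat y_{n+1}\|\le\gamma L^{-2}\qquad(n_1\le n<N+L).\tag{15}$$

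In particular, $\|\Phi_n^k(\hat w_n)-\hat w_{n+1}\|\le\gamma L^{-2}$ for $n_1\le n<N$.

For these $n$, obtain $w_{n+1}=\Phi_n^k(w_n)+d_n$ by moving $\Phi_n^k(w_n)$ toward $\hat w_{n+1}$ a distance $\gamma\lambda_n^2$, stopping if $\hat w_{n+1}$ is reached. Nonexpansivity gives

$$\|w_{n+1}-\hat w_{n+1}\|\le\left(\|w_n-\hat w_n\|+\gamma(L^{-2}-\lambda_n^2)\right)_+.$$

On a complete block of length $L'\le L$, the Cauchy–Schwarz inequality gives $\sum\lambda_n^2\ge1/L'\ge L'/L^2$. Any interval of indices consists of complete blocks and at most two incomplete ones. Since $w_{n_1}=\hat w_{n_1}$, we conclude that

$$\|w_n-\hat w_n\|\le\gamma\max_{n_1\le m\le n}\sum_{j=m}^{n-1}(L^{-2}-\lambda_j^2)\le\frac2L\qquad(n_1\le n\le N).\tag{16}$$

*Step 4: meeting the cone.* For $n\ge N$, put $w_{n+1}:=\Phi_n^k(w_n)$. Since $\Phi_n^k(0)=0$, the norms $\|w_n\|$ do not increase from here on, and (a) holds. For all $n\ge n_1$, we have $w_n=(0,y_n,t_n)$ with $t_n\ge0$.

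Put $y_n':=y_n+\lambda_n(-\langle y_n,\varphi\rangle)_+\varphi$. The map $y_n\mapsto y_n'$ is nonexpansive and fixes $0$ and $\hat y_n$. For $n\ge N$,

$$y_{n+1}=\alpha y_n+\tfrac\beta2(y_n'+Uy_n'+a_n),\qquad t_{n+1}=(1-\beta\lambda_n)t_n+\tfrac\beta2p_n,\tag{17}$$

where $(a_n,p_n)$ is the displacement caused by $P_{\mathcal K}$, so that

$$\|a_n\|=p_n=\tfrac12\left(\|\Pi Uy_n'\|-(1-\lambda_n)t_n\right)_+.$$

Suppose that $t_n\le\kappa$ for $N\le n\le N+L+1$. Since $\sum_{n=N}^{N+L}\lambda_n\le2$, (17) gives $\frac\beta2\sum_{n=N}^{N+L}p_n\le3\kappa$. By (15)–(17), it follows that $\|y_{N+L}-\hat y_{N+L}\|\le3/L+3\kappa$. Therefore

$$\frac r2\le q\le\frac3L+3\kappa+\|\Pi Uy_{N+L}'\|\le\frac r5+4\kappa+2p_{N+L}\le\frac r5+\frac{16\kappa}\beta<\frac r2.$$

This contradiction proves (c).

It remains to return to the origin. On $L^2(0,A+1)$, use the equivalent norm $\|y\|_*:=\|e^{-(\cdot)/\omega}y\|$. It satisfies $\|Uy\|_*\le e^{-1}\|y\|_*$, and $|Uy_n'+a_n|\le|Uy_n'|$ pointwise. Thus (17) gives

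$$\|y_{n+1}\|_*\le(1-\beta/4)\|y_n\|_*+\lambda_n,$$

and $y_n\to0$. Furthermore, $p_n\le\|y_n\|/2$, and $p_n=0$ whenever $t_n\ge2\|y_n\|$. Hence

$$t_{n+1}\le\max\{(1-\beta\lambda_n)t_n,\ 3\|y_n\|\},$$

and $t_n\to0$ because $\sum_n\lambda_n=\infty$.

Choose $m_{k+1}>N+L+1$ with $\|w_{m_{k+1}}\|\le\delta_k$, and replace $w_{m_{k+1}}$ by $0$. This contributes at most $\delta_k$ to the sum in (b), and Step 2 contributed at most $2\delta_k$. So (b) holds.

*Step 5: the exact run.* Let $m_k\le n<m_{k+1}$. By (d), the terms $\epsilon_j$ with $j<k$ do not affect $\Phi_n(w_n)$. Hence

$$\|\Phi_n(w_n)-\Phi_n^k(w_n)\|\le\nu_k+\sum_{j>k}\epsilon_j.$$

Together with (b), this gives

$$\sum_n\|w_{n+1}-\Phi_n(w_n)-d_n\|\le\sum_k(3\delta_k+m_{k+1}\nu_k+m_k\epsilon_k)=\frac{\kappa^2}{20}\le\frac\kappa2.$$

Define $z_1:=0$ and $z_{n+1}:=\Phi_n(z_n)+d_n$. By nonexpansivity, $\|z_n-w_n\|\le\kappa/2$ for all $n$. In particular, $\|z_n\|\le3r$ and $\|z_n-\lambda_n\nabla h(z_n)\|\le3r+\|\nabla h(0)\|\le1$.

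Lemma 4.1 now yields a problem satisfying Assumption 2.1 and a run $x_n=(\xi_n,z_n)$. On $\operatorname{Fix}(T)$, the objective equals the strictly convex function $h$, so the solution is unique. Also $f^\star\le f(0)=0$.

By (c), infinitely many $x_n$ lie in the weakly compact set

$$\{(\xi,s,y,t)\in X^{(1)}:\ \|s\|\le1,\ t\ge\kappa/2\}.$$

On this set, $f\ge\kappa^2/8-\sum_k\epsilon_k\ge\kappa^2/10$. Hence $\limsup_nf(x_n)>f^\star$, and the set contains a weak cluster point of $(x_n)$ that is not a solution. ∎

## 5. Conclusion

We studied the incremental subgradient method of [9] under bounded constraint sets and bounded subgradients, without regularity assumptions on the mappings. Diminishing, nonsummable step sizes give optimality outside a set of indices of weighted density zero. In infinite dimension, no such sequence fixed in advance removes the exceptional set for all problems and runs. A two-valued feedback rule does remove it, and bounds the objective excess and residual of every iterate by $O(n^{-1/12})$.

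We do not claim that the exponent $1/12$ is optimal. When there are several solutions, our result is that all weak cluster points are optimal, and we do not assert convergence to a single one.
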